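# EXACT MINIMAX RISK FOR SMOOTH STOCHASTIC CONVEX OPTIMIZATION: FROM ACCELERATION TO PLAIN SGD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The article [LO19] used Lyapunov functions to prove better bounds for accelerated stochastic gradient descent than for plain SGD. We show that past an explicit number of iterations, no method at all improves on well-tuned SGD in the worst case. Consider $L$-smooth convex functions, initial distance $R$ and gradient variance $\sigma^2$. For every $N\ge L^2R^2/(4\sigma^2)$ we compute the exact minimax risk of $N$ queries, over all randomized methods, and the last iterate of SGD attains it. Our formula is the minimax risk if and only if the optimal time steps satisfy a CFL condition, and the constant $1/4$ is sharp. For every $N$, Nesterov's method followed by SGD attains the same formula up to $O(LR^2\log (N+1)/N^2)$. We also obtain the exact risk for strongly convex functions after a warm start.

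## 1. Introduction

In [LO19], Laborde and Oberman carried the Lyapunov analysis of gradient descent and of Nesterov's method over to stochastic gradients. Their bounds favor the accelerated method, through the exponent in the convex case and through the constant in the strongly convex case. Their motivation was to explain what momentum contributes when gradients are noisy. A comparison of upper bounds cannot settle this. One needs to know the best that any method can do.

For exact gradients this is known: the optimized gradient method [KF16] attains the lower bound of Drori [Dro17], for every number of steps. For stochastic gradients, the optimal order is $LR^2/N^2+\sigma R/\sqrt N$ [NY83, Lan12]. Once the second term dominates, many methods have this order, and only an exact result can tell whether one of them beats SGD. Grimmer and Shen [GS26] recently found the best time steps for SGD. We prove a matching lower bound for all methods.

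Fix $0\le\mu<L$, $R>0$, $\sigma>0$ and $N\ge1$. Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with a minimizer $x^*$ such that $|x^*|\le R$. A *method* chooses points $x_0,\dots,x_{N-1}$ and an output $x_N$. After choosing $x_k$ it receives $f(x_k)$ and $\nabla f(x_k)+e_k$, where, conditionally on $x_k$ and the past,
$$\mathbb E[e_k]=0,\qquad \mathbb E|e_k|^2\le\sigma^2 .$$
Methods may be adaptive, nonlinear and randomized. The minimax risk is
$$\mathcal R_N=\sup_d\ \inf_{\text{methods}}\ \sup_{f,\,(e_k)}\ \mathbb E[f(x_N)-f^*].$$

A *schedule* is a vector $h=(h_0,\dots,h_{N-1})\in[0,1/\mu)^N$, with $1/0=\infty$. For $0\le k\le N$ set
$$p_k=\prod_{j=k}^{N-1}\frac1{1-\mu h_j},\qquad H_k=\sum_{j=k}^{N-1}p_jh_j,\qquad W_k=\frac1L+2H_k+\mu H_k^2,$$
and define
$$B(h)=\frac{R^2}{2W_0}+\frac{\sigma^2}{2}\sum_{k=0}^{N-1}\frac{h_k^2}{W_{k+1}},\qquad V_N=\min_h B(h).$$
We call a minimizer an *optimal schedule*. The relevant restriction on the time steps is
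$$(1-Lh_k)^2\,W_k\le W_{k+1},\qquad 0\le k<N. \tag{CFL}$$

**Theorem 1.1.** *For all values of the parameters, $\mathcal R_N\ge V_N$. If an optimal schedule satisfies (CFL), then $\mathcal R_N=V_N$, and this risk is attained by the last iterate of*
$$x_0=0,\qquad x_{k+1}=x_k-h_k(\nabla f(x_k)+e_k). \tag{SGD}$$

**Theorem 1.2** (convex case). *Let $\mu=0$, $\Lambda=LR/\sigma$ and $\Psi(G)=G+G^2/\sigma^2$. The optimal schedule is unique, and*
$$V_N=\max_{\gamma\ge0}\Big\{\gamma R-\frac1{2L}\Psi^{\circ N}(\gamma^2)\Big\}, \tag{1}$$
*where $\Psi^{\circ N}$ is the $N$-th iterate. There is a universal constant $C$ such that:*

1. *$\mathcal R_N=V_N$ if and only if the optimal schedule satisfies (CFL).*
2. *This holds when $N\ge\Lambda^2/4$, and fails when $N\le\Lambda^2/4-C\Lambda$.*
3. *For every $N$, we have $V_N\le\mathcal R_N\le V_N+CLR^2\log(N+1)/N^2$.*

**Theorem 1.3** (strongly convex case). *If $\dfrac{\mu LR^2}{\sigma^2}+\dfrac{2LR}{\sigma\sqrt N}\le1$, then $\mathcal R_N=V_N$, and (SGD) attains it.*

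**Outline of approach.** For the upper bound we use a Lyapunov function which decreases for every $f$ as soon as it decreases for $\frac L2|x|^2$. That requirement is (CFL).

For the lower bound, each error $e_k$ points in a new direction, along which $f$ is a Huber function. After a random rotation, no method can separate the errors from the signal. Progress towards $x^*$ therefore forces displacement along the error directions, which raises $f$. A method can also use these displacements to amplify the signal in later gradients. The optimality conditions for $B$ say precisely that (SGD) gets the largest possible amplification, and makes the best trade between progress and displacement.

| Class | Range | Minimax risk | Method |
|---|---|---|---|
| Convex | $N\ge\Lambda^2/4$ | exactly $V_N$ | SGD |
| Convex | $N\le \Lambda^2/4-C\Lambda$ | above $V_N$, by $O(LR^2\log (N+1)/N^2)$ | Nesterov, then SGD |
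| Strongly convex | $2\mu LR^2\le\sigma^2$, $N\ge16\Lambda^2$ | exactly $V_N$ | SGD |

**Figure 1.** Minimax risk after $N$ stochastic gradients, with $\Lambda=LR/\sigma$.

**Remark 1.4** (the role of momentum). In the exact range, momentum, averaging, clipping, adaptive steps and exact function values cannot lower the worst-case error by any amount. For $\Lambda\to\infty$ and $(\Lambda\log\Lambda)^{2/3}\ll N\ll\Lambda^2$, the risk is $(1+o(1))\sigma R/\sqrt N$, and our method uses momentum to attain it. There, SGD with steps at most $2/L$ can have error $LR^2/(8N+2)$ even without noise [DT14], which is much larger. Our schedules depend on $N$, whereas those of [LO19] do not.

**Remark 1.5** (the oracle). The lower bounds hold with independent errors of norm $\sigma$ which do not depend on the queries. For $\mu=0$ they also hold with a *stationary* oracle, $e_k=e(x_k,\xi_k)$ with $\xi_k$ i.i.d. Thus Theorem 1.2 is valid in each of these models.

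We do not determine the exact risk when (CFL) fails, or in a fixed dimension.

### 1.1. Other related work

The closest work is [GS26]. For $\mu=0$, it gives the exact worst case of (SGD) for all steps in $[0,3/(2L)]$, with matching examples, and the best SGD schedule when the noise is large enough. The value of that schedule is
$$\frac{\sigma R}{\sqrt N}-\frac{\sigma^{3/2}R^{1/2}}{L^{1/2}N^{3/4}}+o(N^{-3/4}).$$
So for $\mu=0$ and steps at most $3/(2L)$, our upper bound and schedule are theirs. Condat and Richtárik [CR26] treat proximal SGD with an envelope potential. The use of Moreau envelopes as Lyapunov functions goes back at least to [DD19].

Our main contribution is the lower bound for arbitrary methods. It shows in particular that the expansion above describes the complexity of the problem itself. We also add the sharp condition (CFL) and its converse, the accelerated bound, and the strongly convex case.

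Exact deterministic complexities are obtained in [KF16, Dro17, Dro26], and Huber functions appear as worst cases for gradient descent in [DT14]. Performance estimation for given stochastic methods is developed in [TB19, RCH25]. The statistical lower bounds of [NY83, ABRW12] are tight up to constant factors. Limitations of specific momentum methods are shown in [KNJK18]. We borrow random rotations from [WS16, CDHS20], and the use of a small multiple of the norm to control large queries from [GKNS21].

### 1.2. Notations and organization

We write $\ell=L-\mu$, $f^*=\min f$, and $\psi^\star$ for the convex conjugate of $\psi$. Since $p_k-p_{k+1}=\mu h_kp_k$,
$$p_k=1+\mu H_k,\qquad p_k^2=\mu W_k+\ell/L. \tag{2}$$
Section 2 introduces the Lyapunov function and the optimal time steps. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1. Sections 5 and 6 apply them to the convex and strongly convex cases.

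## 2. Gradient flow and derivation of the time steps

### 2.1. The Lyapunov function

Here and in Section 3 we translate so that $x^*=0$ and $f^*=0$. The function $\psi=f-\frac\mu2|\cdot|^2$ is convex and $\ell$-smooth, with minimum $0$ at $0$. Hence $\psi^\star=\frac1{2\ell}|\cdot|^2+\chi$, where $\chi\ge0$ is convex and $\chi(0)=0$. Moreover $f=\sup_v m_v$, where
$$m_v(x)=\frac\mu2|x|^2+\langle v,x\rangle-\psi^\star(v).$$
In time $s$, the gradient flow of $m_v$ started at $x$ lowers $m_v$ by $t|\nabla m_v(x)|^2$, where $t=\int_0^se^{-2\mu u}du$. We take the worst final value over $v$.

**Definition 2.1.** For $0\le t<1/(2\mu)$, let
$$E(t,x)=\sup_v\big\{m_v(x)-t|\nabla m_v(x)|^2\big\},\qquad W(t)=\frac1L+\frac{2t}{1-2\mu t}.$$

Then $E(0,\cdot)=f$. For $\mu=0$ and $t>0$, $E$ is the Moreau envelope
$$E(t,x)=\min_y\Big\{f(y)-f^*+\frac{|x-y|^2}{4t}\Big\}. \tag{3}$$

**Lemma 2.2.** *The function $x\mapsto\frac{|x|^2}{2W(t)}-E(t,x)$ is convex and nonnegative. It vanishes when $f=\frac L2|\cdot|^2$.*

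*Proof.* Completing the square in $v$ gives, for a scalar $c_t$,
$$m_v(x)-t|\nabla m_v(x)|^2=\frac{|x|^2}{2W(t)}-\Big(t+\frac1{2\ell}\Big)|v-c_tx|^2-\chi(v).$$
The function in question is thus the infimum over $v$ of a nonnegative, jointly convex function. For the quadratic, $\chi=0$. ∎

Given a schedule, set $t_N=0$ and
$$t_k=h_k-\tfrac\mu2h_k^2+(1-\mu h_k)^2t_{k+1}. \tag{4}$$
Then $1-2\mu t_k=p_k^{-2}$, and $t_k=H_k$ if $\mu=0$. In both cases $W(t_k)=W_k$. In particular $t_k\ge t_{k+1}$.

### 2.2. Optimal time steps

Put $r_0=R$ and $r_{k+1}=\sigma h_k$, so that $B(h)=\sum_{k=0}^N r_k^2/(2W_k)$. Define
$$\gamma_k=\frac{p_kr_k}{W_k},\qquad G_k=\sum_{j=0}^k\gamma_j^2 .$$

**Proposition 2.3.** *An optimal schedule exists. Every optimal schedule has positive entries and satisfies*
$$\sigma\gamma_{k+1}=p_kG_k,\qquad 0\le k<N. \tag{5}$$

*Proof.* If $\mu=0$, a bound on $B$ bounds $h_{N-1}$, then $h_{N-2}$, and so on. So the minimum is attained.

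If $\mu>0$, then $1/W_j=\mu p_j^{-2}/(1-\frac\ell Lp_j^{-2})$ extends smoothly to $[0,1/\mu]^N$, and $B$ has a minimizer on that cube. Suppose $k$ is the last index with $h_k=1/\mu$. The terms $j\le k$ of $B$ vanish to second order in $1-\mu h_k$. Hence $\partial B/\partial h_k=\sigma^2h_k/W_{k+1}>0$, a contradiction.

In both cases $\partial W_j/\partial h_k=2p_j^2/(1-\mu h_k)$ for $j\le k$, so
$$\frac{\partial B}{\partial h_k}=\frac{\sigma^2h_k}{W_{k+1}}-\frac{G_k}{1-\mu h_k}. \tag{6}$$
This is negative at $h_k=0$. A minimizer is therefore interior and (6) vanishes there. Multiplying by $p_{k+1}$ gives (5). ∎

## 3. Lyapunov analysis: from exact to stochastic gradients

### 3.1. Unperturbed gradient

**Proposition 3.1.** *If (CFL) holds at step $k$, then for all $x$,*
$$E(t_{k+1},x-h_k\nabla f(x))\le E(t_k,x).$$

*Proof.* Write $h=h_k$, $t=t_k$, $t'=t_{k+1}$, $g=\nabla f(x)$ and $x'=x-hg$. We may assume $h>0$, so that $t>0$.

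Write $v=\nabla\psi(x)+u$. Then $\nabla m_v(x)=g+u$. Since $\psi^\star$ is $1/\ell$-strongly convex,
$$m_v(x)=f(x)-\frac{|u|^2}{2\ell}-D(u),$$
where $D\ge0$ is convex and $D(0)=0$. Let $\theta=\big(h+2(1-\mu h)t'\big)/(2t)>0$. Expanding the quadratic $m_v$ around $x$ and using (4), we get
$$E(t,x)=f(x)-t|g|^2-\inf_u\Big\{2t\langle g,u\rangle+\Big(t+\frac1{2\ell}\Big)|u|^2+D(u)\Big\},$$
$$E(t',x')=f(x)-t|g|^2-\inf_u\Big\{2t\theta\langle g,u\rangle+\Big(t'+\frac1{2\ell}\Big)|u|^2+D(u)\Big\}.$$

Take first $f=\frac L2|\cdot|^2$ and $x\ne0$. Then $D=0$, and these formulas show that $E(t',x')\le E(t,x)$ is equivalent to
$$\theta^2\Big(t+\frac1{2\ell}\Big)\le t'+\frac1{2\ell}. \tag{7}$$
By Lemma 2.2 it is also equivalent to (CFL). So (7) holds, and $\theta\le1$ because $t'\le t$.

For general $f$ we then have $D(\theta u)\le D(u)$. By (7), the first expression in braces, evaluated at $\theta u$, is at most the second, evaluated at $u$. ∎

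**Lemma 3.2.** *If $h_k\le1/L$, then (CFL) holds at step $k$.*

*Proof.* Write $h=h_k$. From the definitions and $W_{k+1}\ge 1/L$,
$$(1-\mu h)^2W_k=W_{k+1}+\tfrac\ell L(2h-\mu h^2)\le(1+2\ell h)W_{k+1}.$$
Now use $0\le1-Lh\le(1-\mu h)(1-\ell h)$ and $(1-\ell h)^2(1+2\ell h)\le1$. ∎

### 3.2. Convergence in expectation

**Corollary 3.3.** *Suppose that steps $n,\dots,N-1$ of (SGD) satisfy (CFL) and are run from a square integrable point $x_n$. Then*
$$\mathbb E[f(x_N)-f^*]\le\mathbb E[E(t_n,x_n)]+\frac{\sigma^2}2\sum_{k=n}^{N-1}\frac{h_k^2}{W_{k+1}}.$$
*For $n=0$ and $|x_0-x^*|\le R$, the right side is at most $B(h)$.*

*Proof.* By Lemma 2.2, $E(t_{k+1},\cdot)$ is $|\cdot|^2/(2W_{k+1})$ plus a concave function. By Jensen's inequality, the term $-h_ke_k$ raises its conditional expectation by at most $\sigma^2h_k^2/(2W_{k+1})$. Apply Proposition 3.1 and sum over $k$. Finally, $E(t_0,x_0)\le R^2/(2W_0)$ by Lemma 2.2. ∎

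## 4. Abstract lower bound: from SGD to arbitrary methods

### 4.1. Statement

**Definition 4.1.** A *configuration* consists of vectors $a,b,z^*\in\mathbb R^2$, positive numbers $\gamma$, $w_1,\dots,w_N$, $S_0,\dots,S_{N-1}$, and reals $c_0,\dots,c_N$, with the following properties.

**(A1)** $|z^*|\le R$, $\ z_1^*\le0$, $\ 0\le a_1\le b_1$, and $\langle b-a,z^*\rangle\ge\max\{0,\langle a-b,a\rangle/\ell\}$.

**(A2)** $S_0\ge a_1-\mu z_1^*$, and $S_k\ge b_1-\mu z_1^*+\sigma^{-1}\sum_{j<k}S_jw_{j+1}$ for $k\ge1$.

**(A3)** For all $z\in\mathbb R^2$, $y\in\mathbb R$ and $1\le k\le N$,
$$\frac\mu2|z-z^*|^2+\langle b,z-z^*\rangle-\frac{|b|^2}{2\ell}\ge c_0+\gamma z_1,\qquad 
\frac\mu2y^2+w_k|y|-\frac{w_k^2}{2\ell}\ge\frac{\gamma S_{k-1}}\sigma|y|-c_k .$$

Its *value* is $c=c_0-\sum_{k=1}^Nc_k$. It is *monotone* if $(S_k)$, $(w_k)$ and $(c_k)_{k\ge1}$ are nondecreasing.

Here $w_{k+1}$ will be the slope of $f$ along $e_k$, and $S_k$ will bound the signal in the $k$-th gradient. Theorem 1.1 only needs $a=b$. The case $a\neq b$ is used in Section 5.2.

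**Proposition 4.2.** *Every configuration satisfies $\mathcal R_N\ge c$, with independent errors that do not depend on the queries. For a monotone configuration the same bound holds with a stationary oracle.*

We use the following lemma, proved in Appendix A.

**Lemma 4.3.** *Let $U$ be a uniformly distributed $d\times D$ matrix with orthonormal columns. For $k=0,\dots,N$, a randomized player chooses $x_k\in\mathbb R^d$, observes $U^Tx_k$, chooses $q_k\in\mathbb R^D$, and observes $Uq_k$. Let $Q_k=\operatorname{span}\{q_j:j<k\}$. If $0<\zeta<1$ and $d>2N$, then with probability at least $1-\frac{4D(N+1)}{\zeta^2(d-2N)}$,*
$$\operatorname{dist}(U^Tx_k,Q_k)\le\zeta|x_k|\qquad\text{for all }k\le N. \tag{8}$$

### 4.2. Proof of Proposition 4.2

We may assume $c>0$.

*The function.* Fix an integer $M$ and $\alpha\in(0,1)$. Let $I=\{0,\dots,N-1\}\times\{1,\dots,M\}$ and $D=2+NM$. Take $U$ as in Lemma 4.3. Write $U^Tx=(z(x),y(x))\in\mathbb R^2\times\mathbb R^I$ and $[x]=\max\{R,|x|\}$. Define
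$$\phi(x)=\max\big\{\alpha R,\ \langle a,z(x)-z^*\rangle+\alpha[x],\ \langle b,z(x)-z^*\rangle\big\}+\sum_{(l,m)\in I}w_{l+1}\max\big\{|y_{l,m}(x)|,\alpha[x]\big\}.$$
This function is convex and $K$-Lipschitz, with $K$ independent of $d$ and $U$. It is minimized at $x^*=U(z^*,0)$. Let
$$f(x)=\frac\mu2|x-x^*|^2+\min_{\bar x}\Big\{\phi(\bar x)+\frac\ell2|x-\bar x|^2\Big\}. \tag{9}$$
Then $f$ is $L$-smooth and $\mu$-strongly convex, it is minimized at $x^*$, and $f^*=\alpha R(1+M\sum_kw_k)$.

*Its gradient.* Let $\bar x$ attain the minimum in (9). Then $\ell(x-\bar x)\in\partial\phi(\bar x)$. Every such subgradient has the form $U(\tilde u,\tilde v)+\nu\bar x$, with $\nu\ge0$, $\tilde u\in\operatorname{conv}\{0,a,b\}$ and $|\tilde v_{l,m}|\le w_{l+1}$. Put $\kappa=\ell/(\ell+\nu)\in(0,1]$ and $(u,v)=\kappa(\tilde u,\tilde v)$. Then
$$\bar x=\kappa x-\tfrac1\ell U(u,v),\qquad \nabla f(x)=(L-\kappa\ell)x+U(u-\mu z^*,v), \tag{10}$$
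and still $u\in\operatorname{conv}\{0,a,b\}$ and $|v_{l,m}|\le w_{l+1}$. By rotation invariance, $f(x)$ depends only on $(U^Tx,|x|)$, and we may select $(\kappa,u,v)$ as a measurable function of this pair.

Since $|x-\bar x|\le K/\ell$, we have $|x|\le(1+K/(\ell R))[\bar x]$. So we can choose $\zeta$, independently of $d$, such that $(1+|a-b|)\zeta|x|<\alpha[\bar x]$ for all $x$. This has two consequences.

**(a)** *If $|y_i(x)|\le\zeta|x|$, then $v_i=0$.* Otherwise $y_i(\bar x)$ has the sign of $v_i$ and modulus at least $\alpha[\bar x]$. But $\kappa y_i(x)=y_i(\bar x)+v_i/\ell$, so $|y_i(x)|\ge\alpha[\bar x]$, a contradiction.

**(b)** *If $|z(x)|\le\zeta|x|$, then $u\in\operatorname{conv}\{0,a\}$.* Indeed, at $\bar x$ the second entry of the first maximum in $\phi$ exceeds the third by
$$\kappa\langle a-b,z(x)\rangle+\alpha[\bar x]+\langle b-a,z^*\rangle-\langle a-b,u\rangle/\ell .$$
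The first two terms have a positive sum. The last two have a nonnegative sum by (A1), since $\langle a-b,b\rangle\le\langle a-b,a\rangle$. So the third entry is inactive.

*The errors.* Let $(\epsilon_k,m_k)$ be i.i.d. and uniform on $\{\pm1\}\times\{1,\dots,M\}$. With $\mathbf 1_i$ the coordinate vectors of $\mathbb R^I$, set
$$e_k=\sigma\epsilon_k\,U(0,\mathbf 1_{i_k}),\qquad i_k=(l_k,m_k).$$
For the first assertion take $l_k=k$. For the stationary oracle, let $l_k$ be the least $l$ with $S_l\ge s(x_k)$, or $N-1$ if there is none, where
$$s(x)=u_1-\mu z_1^*+\frac1\sigma\sum_{(l,m)\in I}S_l|v_{l,m}| .$$
In both cases $e_k$ is conditionally centered and $|e_k|=\sigma$.

A player as in Lemma 4.3 can simulate any method. The player draws $(\epsilon_k,m_k)$, observes $U^Tx_k$, computes $f(x_k)$, $\kappa$, $u$, $v$ and $l_k$, and chooses
$$q_k=(u-\mu z^*,\ v+\sigma\epsilon_k\mathbf 1_{i_k}).$$
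By (10), $Uq_k$ then determines $\nabla f(x_k)+e_k$. From now on we work on the event that (8) holds and the $m_k$ are distinct. Its probability is at least $1-N^2/M-o(1)$ as $d\to\infty$, uniformly over methods.

*The invariant.* We show by induction on $k$ that $l_j\le j$ for $j<k$, and that there are numbers $s_j$, with $|s_j|\le S_{l_j}$, such that every $(z,y)\in Q_k$ satisfies
$$y_i=0\ \text{ for } i\notin\{i_0,\dots,i_{k-1}\},\qquad \sigma z_1=\sum_{j<k}s_jy_{i_j}. \tag{11}$$
This is clear for $Q_0=\{0\}$. Assume it for some $k<N$, and consider $(u,v)$ at $x_k$.

By (8) and (a), $v$ is supported on $\{i_0,\dots,i_{k-1}\}$. If $k=0$, then (b) gives $s(x_0)\le a_1-\mu z_1^*\le S_0$. If $k\ge1$, then
$$s(x_k)\le b_1-\mu z_1^*+\frac1\sigma\sum_{j<k}S_{l_j}w_{l_j+1}\le S_k,$$
by (A2) and, for the stationary oracle, by monotonicity. With either rule, $l_k\le k$ and $s(x_k)\le S_{l_k}$. Define
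$$s_k=\epsilon_k\Big(u_1-\mu z_1^*-\frac1\sigma\sum_{j<k}s_jv_{i_j}\Big).$$
Then $|s_k|\le s(x_k)\le S_{l_k}$, and $q_k$ satisfies (11) for $k+1$. So do the earlier $q_j$, whose coordinate $i_k$ is zero. This completes the induction.

*The output.* Write $(z,y)=U^Tx_N$. For every choice of signs, $\phi$ lies above the affine function
$$\langle b,z(\cdot)-z^*\rangle+\sum_{j<N}\pm\, w_{l_j+1}\,y_{i_j}(\cdot).$$
The minimization in (9) lowers an affine function by its squared slope divided by $2\ell$. Choose the signs of the $y_{i_j}$, and use (A3) and $c_{l_j+1}\le c_{j+1}$. This gives
$$f(x_N)\ge c+\gamma\Big(z_1+\frac1\sigma\sum_{j<N}S_{l_j}|y_{i_j}|\Big).$$
By (11), the expression in parentheses is nonnegative on $Q_N$. It is also Lipschitz. So (8) gives $f(x_N)\ge c-K'\zeta|x_N|$, with $K'$ depending only on the configuration.

We also have $f(x)\ge\phi(x)-K^2/(2\ell)\ge\alpha w_1|x|-K^2/(2\ell)$. Thus $f\ge c$ outside a ball whose radius does not depend on $d$ or $\zeta$. For $\zeta$ small enough, $f(x_N)\ge c-\alpha$ in either case.

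Off our event, $f(x_N)-f^*\ge0$. Averaging over $U$, every method admits a fixed $U$ for which
$$\mathbb E[f(x_N)-f^*]\ge\Big(1-\frac{N^2}M-o(1)\Big)\Big(c-\alpha-\alpha R\Big(1+M\sum_kw_k\Big)\Big),$$
provided both factors are positive. Let $d\to\infty$, then $\alpha\to0$, then $M\to\infty$. ∎

### 4.3. Proof of Theorem 1.1

Fix an optimal schedule. We build a configuration of value $V_N$. Set
$$w_k=\frac{\ell\, r_k}{LW_k}\ \ (0\le k\le N),\qquad a=b=(w_0,0),\qquad z^*=(-R,0),$$
$$\gamma=\gamma_0,\qquad S_k=\frac{\sigma\gamma_{k+1}}{\gamma_0}=\frac{p_kG_k}{\gamma_0}.$$
Condition (A1) is clear.

By (2), $w_k+\mu r_k=p_k\gamma_k$. Hence $S_0=w_0+\mu R$. By (5),
$$\gamma_0(S_{k+1}-S_k)=p_{k+1}\gamma_{k+1}^2-\mu h_kp_kG_k=\gamma_{k+1}(p_{k+1}\gamma_{k+1}-\mu r_{k+1})=\gamma_{k+1}w_{k+1}.$$
So $S_{k+1}-S_k=S_kw_{k+1}/\sigma$, and (A2) holds with equality.

Let $P_k(y)=\frac\mu2y^2+w_ky-\frac{w_k^2}{2\ell}$ and
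$$\bar y_k=r_k-\gamma_kH_k=\Big(\frac1L+H_k\Big)\frac{r_k}{W_k}.$$
Substitution gives $P_k(\bar y_k)=r_k^2/(2W_k)$ and $P_k'(\bar y_k)=\gamma_k$. Therefore
$$P_k(y)\ge\frac{r_k^2}{2W_k}+\gamma_k(y-\bar y_k).$$
Apply this at $z_1+R$ for $k=0$, and at $|y|$ for $k\ge1$. We obtain (A3), with value
$$c=B(h)+\gamma_0R-\sum_{k=0}^N\gamma_k\bar y_k=B(h)-\sum_{k=1}^N\gamma_kr_k+\sum_{k=0}^N\gamma_k^2H_k .$$
By (5), $\sum_k\gamma_k^2H_k=\sum_jh_jp_jG_j=\sum_jr_{j+1}\gamma_{j+1}$. So $c=B(h)=V_N$, and Proposition 4.2 gives $\mathcal R_N\ge V_N$. Under (CFL), Corollary 3.3 gives the reverse inequality. ∎

For $\mu=0$ we have $w_{k+1}=\gamma_{k+1}=G_k/\sigma$ and $c_{k+1}=\gamma_{k+1}^2/(2L)$. The configuration is then monotone, as needed for Remark 1.5.

## 5. Minimax risk: convex case

Let $\mu=0$. Replacing $f$ by $L\sigma^{-2}f(\sigma\,\cdot/L)$, we assume in this section that $L=\sigma=1$, so that $R=\Lambda$.

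### 5.1. The exact range

By (5), an optimal schedule satisfies
$$h_k=G_kW_{k+1},\quad G_{k+1}=G_k+G_k^2,\quad W_k=(1+2G_k)W_{k+1},\quad W_N=1,\quad R^2=G_0W_0^2. \tag{12}$$
These relations make $G_0W_0^2$ an increasing function of $G_0$. The optimal schedule is therefore unique, and can be computed by bisection on $G_0$.

*Proof of (1).* Given $\gamma\ge0$, let $\hat G_k=\Psi^{\circ k}(\gamma^2)$, $\hat\gamma_0=\gamma$ and $\hat\gamma_{k+1}=\hat G_k$. Then $\hat G_k=\sum_{j\le k}\hat\gamma_j^2$, and every schedule satisfies
$$B(h)\ge\sum_{k=0}^N\Big(\hat\gamma_kr_k-\frac{W_k}2\hat\gamma_k^2\Big)=\gamma R-\frac{\hat G_N}2 .$$
Equality holds for the optimal schedule and $\gamma=\gamma_0$. ∎

Since $1/\Psi(G)\ge1/G-1$, the choice $\gamma^2=1/(N+s)$ gives, for every $s>0$,
$$\frac R{\sqrt{N+s}}-\frac1{2s}\le V_N\le R\sqrt{G_0}=G_0W_0 . \tag{13}$$

**Lemma 5.1.** *The optimal schedule has the following properties.*

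1. *The sequences $G_kW_k$ and $h_k^2/W_{k+1}$ are nonincreasing.*
2. *(CFL) at step $k$ is equivalent to $h_k\le2-2/W_k$. It holds if $G_kW_k\le2$, and it implies (CFL) at all later steps.*
3. *If $R^2\le4N$, then $G_0\le1/N$. If $R^2\le N^3$, then $G_0\le2/N$.*

*Proof.* (1) By (12), the ratios of consecutive terms are $\frac{1+G_k}{1+2G_k}$ and $\frac{(1+G_k)^2}{1+2G_k+2G_k^2}$.

(2) Substitute $W_{k+1}=W_k-2h_k$ in (CFL) to get the first claim. Next, $1-h_k\le\sqrt{W_{k+1}/W_k}$ always holds, by Lemma 3.2. So (CFL) means $h_k\le1+\sqrt{W_{k+1}/W_k}$. Since $2h_k=W_k-W_{k+1}$, this says that
$$W_k-\sqrt{W_kW_{k+1}}=G_kW_k\cdot\frac{1-(1+2G_k)^{-1/2}}{G_k}$$
is at most $2$. The first factor is nonincreasing in $k$. By concavity, the second is at most $1$ and is also nonincreasing in $k$.

(3) Let $y_k=G_k/(1+G_k)\in(0,1)$ and $Y=\sum_{k<N}y_k$. As $1/G_k-1/G_{k+1}=1-y_k$, we have $Y=N-1/G_0+1/G_N$. Moreover
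$$W_0=\frac{G_N}{G_0}\prod_{k<N}(1+y_k)=\prod_{k<N}\frac{1+y_k}{1-y_k}\ge e^{2Y}.$$
We also have $\prod(1+y_k)\ge2Y$. Indeed, both sides are affine in each $y_k$, and at a vertex of $[0,1]^N$ the inequality reads $2^j\ge2j$.

If $G_0>1/N$, then
$$W_0\ge2\Big(N-\frac1{G_0}\Big)\frac{G_N}{G_0}+\frac2{G_0}\ge2N,$$
so $R^2=G_0W_0^2>4N$. If $G_0>2/N$, then $W_0>e^N>N^2$, so $R^2>N^3$. ∎

**Corollary 5.2.** *The optimal schedule satisfies (CFL) if $N\ge R^2/4$, and only if $N\ge R^2/4-O(R)$.*

*Proof.* If $N\ge R^2/4$, then $G_0W_0=R\sqrt{G_0}\le2$, and Lemma 5.1 applies.

Conversely, assume (CFL) and, as we may, $R\ge1$. Then $G_0\le h_0\le2$, so $R\sqrt{G_0}=h_0(1+2G_0)\le10$. Hence $G_0\le100/R^2$, and the same identity gives $R\sqrt{G_0}\le2+400/R^2$. Now use (13) with $s=R$. ∎

### 5.2. Necessity of the CFL condition

**Proposition 5.3.** *If the optimal schedule violates (CFL), then $\mathcal R_N>V_N$.*

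*Proof.* We tilt the first gradient so that it carries less signal. By Lemmas 5.1 and 3.2, $h_0>2-2/W_0$ and $h_0>1$. So we can choose $\eta$ with
$$\frac R{2h_0}<\eta<\min\Big\{\frac R2,\ \frac R{4(1-1/W_0)}\Big\}.$$
Let $\gamma=\gamma_0=R/W_0$. For small $s>0$, set
$$a=(\gamma-\eta s^2,\ Rs/2),\qquad b=(\gamma,0),\qquad z^*=-R\big(\sqrt{1-s^2},\ s\big).$$
Then
$$\langle b-a,z^*\rangle\ge s^2\Big(\frac{R^2}2-\eta R\Big)>0,\qquad \langle a-b,a\rangle=s^2\Big(\frac{R^2}4-\eta\gamma\Big)+\eta^2s^4 .$$
Since $\eta(R-\gamma)<R^2/4$, condition (A1) holds for small $s$.

Let $\tilde G_1=\gamma^2(1+a_1^2)$ and $\tilde G_{k+1}=\Psi(\tilde G_k)$. Take $S_0=a_1$, $S_k=\tilde G_k/\gamma$ for $k\ge1$, and $w_{k+1}=\gamma S_k$. Then $\tilde G_k=\gamma^2+\sum_{j=1}^kw_j^2$, which gives (A2). Condition (A3) holds with $c_0=\gamma R\sqrt{1-s^2}-\gamma^2/2$ and $c_k=w_k^2/2$. The configuration is monotone.

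We have $\tilde G_1=G_1-2\eta\gamma^3s^2+O(s^4)$. By (12), the derivative of $\Psi^{\circ(N-1)}$ at $G_1$ is $W_1$, and $\gamma^2W_1=h_0$. The value of the configuration is therefore
$$\gamma R\sqrt{1-s^2}-\frac{\tilde G_N}2=V_N+\gamma\Big(\eta h_0-\frac R2\Big)s^2+O(s^4).$$
This exceeds $V_N$ for small $s$. Apply Proposition 4.2. ∎

Together with Theorem 1.1 and Corollary 5.2, this proves parts 1 and 2 of Theorem 1.2.

### 5.3. Accelerated method below the threshold

We replace the steps that violate (CFL) by Nesterov steps. The next lemma is the usual Lyapunov estimate [Lan12, LO19], with weights that become constant after a short ramp.

**Lemma 5.4.** *Let $0<T\le n^2/4$. With $n$ queries one can compute points $x,v$ such that*
$$\mathbb E\Big[T(f(x)-f^*)+\frac12|v-x^*|^2\Big]\le\frac{R^2}2+\frac{T^2}{2n}+10\Big(\frac Tn\Big)^3(1+\log n).$$

*Proof.* Let $m=\lceil4T/n\rceil\le n$, $\tau_k=\tau\min\{1,k/m\}$ and $T_k=\sum_{j=1}^k\tau_j$. Choose $\tau$ so that $T_n=T$, that is,
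$$\tau=\frac T{n-(m-1)/2}\le\frac Tn\Big(1+\frac{4T}{n^2}\Big)\le\frac{2T}n .$$
Since $T_k\ge k\tau_k/2$, the numbers $s_k=\tau_k^2/T_k$ satisfy $s_k\le2\tau/\max\{k,m\}\le1$. Starting from $x_0=v_0=0$, iterate
$$y_k=\frac{T_{k-1}x_{k-1}+\tau_kv_{k-1}}{T_k},\qquad x_k=y_k-s_k(g_k+e_k),\qquad v_k=v_{k-1}-\tau_k(g_k+e_k),$$
where $g_k=\nabla f(y_k)$. Conditionally on the past, convexity and smoothness give
$$T_k(f(y_k)-f^*)\le T_{k-1}(f(x_{k-1})-f^*)+\tau_k\langle g_k,v_{k-1}-x^*\rangle,$$
$$T_k\,\mathbb E[f(x_k)-f(y_k)]\le-\tau_k^2|g_k|^2+\tfrac12\tau_k^2s_k(|g_k|^2+1),$$
$$\tfrac12\mathbb E|v_k-x^*|^2\le\tfrac12|v_{k-1}-x^*|^2-\tau_k\langle g_k,v_{k-1}-x^*\rangle+\tfrac12\tau_k^2(|g_k|^2+1).$$
Adding these, $T_k(f(x_k)-f^*)+\frac12|v_k-x^*|^2$ grows in expectation by at most $\frac12\tau_k^2(1+s_k)$. The sum of these increments is at most $\frac12\tau T+\tau^3(1+\log n)$. The bounds on $\tau$ finish the proof. ∎

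*Proof of part 3 of Theorem 1.2.* Let $\rho=R/\sqrt N$. We must show $\mathcal R_N\le V_N+O(\rho^2\log(N+1)/N)$.

If $\rho\le2$, then $\mathcal R_N=V_N$. If $\rho\ge N/48$, Lemma 5.4 with $n=N$ and $T=N^2/4$ gives error $O(\rho^2/N+N\log(N+1))$, which is enough.

Now assume $2<\rho<N/48$, so that $N>96$. By Lemma 5.1, (12) and (13),
$$G_0\le\frac2N,\qquad h_k\le\sqrt2\rho,\qquad V_N\le\sqrt2\rho,\qquad W_0\ge\frac{N\rho}{\sqrt2},\qquad \frac{h_k^2}{W_{k+1}}\le G_0h_0\le\frac{3\rho}N. \tag{14}$$
In particular $h_{N-1}<1$, so (CFL) holds at the last step. Let $n$ be the least index with $n\ge N/4$ at which (CFL) holds. We claim that
$$W_n\ge N/(4\rho)\ge12. \tag{15}$$
If (CFL) fails at step $n-1$, then $h_{n-1}>1$, and (15) follows from (14). Otherwise $n=\lceil N/4\rceil$. Then $1/G_k\ge N/2-k\ge N/4$ for $k<n$. So $W_n\ge e^{-8n/N}W_0\ge W_0/9$, which also gives (15).

Set $\lambda=\sqrt{W_n/W_0}$ and $T=(1-\lambda)W_0$. By (14), $T\le W_0-W_n\le3n\rho\le n^2/4$. Run Lemma 5.4, and then steps $n,\dots,N-1$ of (SGD) from the point $x'=(1-\lambda)x+\lambda v$.

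Take $y=(1-\lambda)x+\lambda x^*$ in (3). Since $4t_n=2(W_n-1)$, convexity gives
$$E(t_n,x')\le\frac{W_n}{W_n-1}\cdot\frac1{W_0}\Big(T(f(x)-f^*)+\frac12|v-x^*|^2\Big).$$
Also $\sqrt{W_k}-\sqrt{W_{k+1}}\le h_k/\sqrt{W_{k+1}}$, so by the Cauchy–Schwarz inequality
$$\frac{T^2}{2nW_0}=\frac{(\sqrt{W_0}-\sqrt{W_n})^2}{2n}\le\sum_{k<n}\frac{h_k^2}{2W_{k+1}} .$$
Combining Lemma 5.4, Corollary 3.3 and (15), the final error is at most
$$\Big(1+O\Big(\frac\rho N\Big)\Big)\Big(V_N+O\Big(\frac{\rho^3\log N}{W_0}\Big)\Big).$$
By (14) this is $V_N+O(\rho^2\log N/N)$. ∎

## 6. Minimax risk: strongly convex case

It remains to give an explicit condition for (CFL) when $\mu>0$.

**Proposition 6.1.** *Every optimal schedule satisfies $\sigma^2h_k\le\mu R^2+2V_N$ for all $k$.*

*Proof.* Let $Z_k=\sum_{j\le k}r_j^2/W_j$, so that $Z_k\le2V_N$. Replacing $h_0,\dots,h_{k-1}$ by zero turns $Z_k$ into $R^2/W_k$ and leaves the other terms of $B$ unchanged. By optimality, $W_kZ_k\le R^2$.

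By (2), the ratio $p_j^2/W_j=\mu+\ell/(LW_j)$ is nondecreasing in $j$. Hence
$$G_kW_k\le(\mu W_k+1)Z_k\le\mu R^2+2V_N,\qquad \frac{W_{k+1}}{W_k}\le\frac{p_{k+1}^2}{p_k^2}=(1-\mu h_k)^2 .$$
Since (6) vanishes, $\sigma^2h_k=G_kW_{k+1}/(1-\mu h_k)\le G_kW_k$. ∎

*Proof of Theorem 1.3.* Any sequence $H_0\ge\dots\ge H_N=0$ arises from the schedule $h_k=(H_k-H_{k+1})/(1+\mu H_k)$. With $(H_k)$ fixed, $B$ is nonincreasing in $\mu$. So $V_N$ is at most its value for $\mu=0$.

The hypothesis implies $N\ge4\Lambda^2$. By (13) and Lemma 5.1, in the original units, $V_N\le\sigma R/\sqrt N$. Proposition 6.1 now gives
$$Lh_k\le\frac{\mu LR^2}{\sigma^2}+\frac{2LR}{\sigma\sqrt N}\le1 .$$
Apply Lemma 3.2 and Theorem 1.1. ∎

## Appendix A. Proof of Lemma 4.3

Condition on the player's randomness. Let $X_k=\operatorname{span}\{x_j,Uq_j:j<k\}$, which has dimension at most $2N$.

Given the observations before round $k$, the law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ that fixes $X_k$ pointwise. This follows by induction on $k$. Observing $U^Tx_k$ preserves invariance under the maps that also fix $x_k$. Observing $Uq_k$ then preserves invariance under those that also fix the observed vector.

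Let $\omega_k$ be the normalized component of $x_k$ orthogonal to $X_k$, with $\omega_k=0$ if $x_k\in X_k$. By the invariance, each column of $U$ has a rotation-invariant projection on $X_k^\perp$, of norm at most one. Hence
$$\mathbb E|U^T\omega_k|^2\le \frac{D}{d-2N}.$$
By Markov's inequality, $\sum_{k=0}^N|U^T\omega_k|^2\le\zeta^2/4$ with the stated probability. The nonzero $\omega_k$ are orthonormal, so on this event $|U^Ty|\le\frac\zeta2|y|$ for every $y$ in their span.

By induction, $x_k=y+Uq$ for some $y\in\operatorname{span}\{\omega_0,\dots,\omega_k\}$ and $q\in Q_k$. The vectors $x_k$ and $y$ have the same component orthogonal to the range of $U$. Therefore $|x_k|\ge\sqrt{1-\zeta^2/4}\,|y|\ge|y|/2$, and
$$|U^Tx_k-q|=|U^Ty|\le\zeta|x_k| .$$
This is (8). ∎
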